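\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\newtheorem{Def}{Definition}
\newtheorem{Prop}{Proposition}
\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Coro}{Corollary}
\newtheorem{Rem}{Remark}
\newcommand{\K}{\mathcal{K}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\DCP}{\mathrm{DCP}}

\begin{document}
\title{Decentralized Control of Fuzzy Discrete Event Systems: Fusion Rules and Decidability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the decentralized control of a fuzzy discrete event system, a fusion rule turns local decisions into the degree to which an event is enabled. Cao and Ying proved that, when the rule is the minimum, the achievable fuzzy languages are the controllable and co-observable ones. In this paper, we ask which other rules admit a theorem of this kind. Co-observability is extended to a hierarchy of conditions, each decidable for finite automata over a fixed finite set of membership grades. For two supervisors and any continuous nondecreasing rule, controllability together with the whole hierarchy is necessary and sufficient. If the rule satisfies one explicit inequality, a level linear in the number of grades is enough. Otherwise, the existence of supervisors is undecidable for some set of four grades; this applies to every continuous t-norm except the minimum. For $n$ supervisors, we consider all finite-valued rules and all continuous nondecreasing rules (H\"older continuous if $n\geq4$). For these rules, decidability, the sufficiency of a finite level, and the sufficiency of finite-state supervisors, each required for all finite grade sets, are equivalent. Among the $\{0,1\}$-valued rules, with arbitrary sets of local decisions, the decidable ones are exactly the priority rules. In particular, control by majority voting is undecidable.
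\end{abstract}

\section{Introduction}
\IEEEPARstart{D}{iscrete} event systems (DES) that are spread over several sites are usually controlled by local supervisors, each of which sees only some of the events. Their decisions are combined by a fusion rule. For crisp DES and the conjunctive rule, the achievable languages are the controllable and co-observable ones \cite{CDFV88,RW92}. Disjunctive and mixed rules \cite{PKK97,YL02}, conditional decisions \cite{YL04}, and inference-based rules \cite{KT07} were studied later, each with its own variant of co-observability.

Fuzzy DES were introduced by Lin and Ying \cite{LY02} to model vague states and transitions. Cao and Ying \cite[Theorem 2]{CY06} carried the decentralized theory over to them. Their local supervisors enable events to degrees in $[0,1]$, the degrees are fused by the minimum, and supervisors exist exactly when the specification is controllable and co-observable in a fuzzy sense. They left non-conjunctive rules and questions of computation for future work. Further particular architectures, and reliability, have since been treated in \cite{LQ08,WFJ10,JMG12}. Degrees can, however, be fused by a continuum of natural rules, such as t-norms and means, and these cannot be examined one at a time.

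Some negative results are known for crisp systems. Tripakis \cite{T04} proved that decentralized observation is undecidable when the fusion rule is unrestricted. Ritsuka and Rudie transferred this to control \cite{RR1}, and expressed solvability under a given rule as the existence of a graph morphism \cite{RR2}. Recently, Yin \cite{Y26} proved undecidability for one fixed rule, the exclusive or, and attributed the known decidable cases to monotonicity. Outside control theory, Cuvelier and Morvan \cite{CM26}, building on \cite{LLT07,LT09}, showed that the homomorphism problem from automatic structures to a fixed \emph{finite} structure is decidable exactly when that structure has finite duality. This is the closest work to ours in method. It yields an abstract criterion for rules with finitely many local decisions, but does not cover decisions in $[0,1]$ or in other infinite sets.

The purpose of this paper is to extend the theorem of Cao and Ying from one rule to whole classes of rules, and to locate the boundary of decidability within these classes. The contribution is as follows.

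1) In Section III we define $k$-co-observability for an arbitrary rule. The condition of \cite{CY06} is the case $k=2$ for the minimum. For two supervisors and continuous nondecreasing rules, supervisors exist if and only if the specification is controllable and $k$-co-observable for all $k$ (Theorem \ref{Texist}).

2) In Section IV we classify all these two-supervisor rules (Theorem \ref{Ttwo}). Suppose that, possibly after exchanging its arguments, the rule $f$ satisfies
$$f(x,y')\wedge f(1,y)\leq f(0,y')\vee f(x,y)$$
for all $x,y,y'$. Then level $2|V|$ is enough for languages with grades in a finite set $V\supseteq\{0,1\}$. Otherwise, existence is undecidable for finite automata over some set of four grades. The product and the arithmetic mean are of the second kind.

3) For any number $n$ of supervisors we prove a dichotomy (Theorem \ref{Tdich}). Either a finite level and finite-state supervisors suffice for each finite grade set, or for some finite grade set existence is undecidable and finite-state supervisors do not suffice. This covers finite-valued rules on arbitrary decision sets, and continuous nondecreasing rules, assumed H\"older continuous when $n\geq4$. For $\{0,1\}$-valued rules, the decidable case consists exactly of the priority rules (Theorem \ref{Tcrisp}). This contains Yin's result on control, and shows through majority voting that monotonicity does not ensure decidability.

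Section II gives the preliminaries, Section V an example, and Section VI the conclusion. Appendix I develops criteria for undecidability, and Appendix II contains the remaining proofs.

\section{Preliminaries}
The first subsection recalls the model of \cite{CY06}. The second adds general fusion rules to it.

\subsection{Fuzzy DES and Controllability}
We write $\wedge$ and $\vee$ for infimum and supremum. Let $E$ be a finite set of events. A (nonempty) \emph{fuzzy language} is a map $\LL:E^*\to[0,1]$ with $\LL(\epsilon)=1$ and $\LL(sa)\leq\LL(s)$ for $s\in E^*$ and $a\in E$. It is \emph{crisp} if its values lie in $\{0,1\}$. Inclusion means pointwise inequality. In a \emph{fuzzy automaton} each transition has a degree in $[0,1]$. The generated language assigns to $s$ the supremum, over the paths from the initial state labelled by $s$, of the least degree on the path.

A \emph{grade set} is a finite set $V$ with $\{0,1\}\subseteq V\subseteq[0,1]$. A fuzzy language is \emph{$V$-regular} if its values lie in $V$ and each is taken on a regular set. These are, effectively, the languages of finite fuzzy automata with degrees in $V$. Indeed, for $v>0$ the transitions of degree at least $v$ accept $\{s:\LL(s)\geq v\}$. Conversely, in a deterministic automaton that tracks $\LL(s)$, one gives each transition the grade of its target.

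Let $\LL$ be the language of the plant and $\K\subseteq\LL$ the specification. The set $E$ is partitioned into controllable events $E_c$ and uncontrollable events $E_{uc}$. The language $\K$ is \emph{controllable} if $\K(sa)=\K(s)\wedge\LL(sa)$ for all $s\in E^*$ and $a\in E_{uc}$. This is decidable for $V$-regular languages.

\subsection{Local Supervisors and Fusion Rules}
There are $n\geq2$ supervisors. Supervisor $i$ observes $E_{io}\subseteq E$ through the natural projection $P_i:E^*\to E_{io}^*$, and has a nonempty set $D_i$ of \emph{decisions}.

\begin{Def}
A \emph{fusion rule} is a total function $f:D_1\times\cdots\times D_n\to[0,1]$. It is an \emph{aggregation rule} if every $D_i$ is $[0,1]$ and $f$ is continuous and nondecreasing in each argument.
\end{Def}

Each $a\in E_c$ is given a rule $f_a$. A \emph{local supervisor} is a map $S_i:E_{io}^*\times E_c\to D_i$. It is \emph{finite-state} if each $S_i(\cdot,a)$ takes finitely many values, each on a regular set. The closed-loop language is defined by $\LL^S(\epsilon)=1$ and
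\begin{multline}\label{Eloop}
\LL^S(sa)=\LL^S(s)\wedge\LL(sa)\\
\wedge f_a\big(S_1(P_1s,a),\ldots,S_n(P_ns,a)\big),
\end{multline}
where the last term is omitted for $a\in E_{uc}$. We call $\K$ \emph{achievable} if $\LL^S=\K$ for some local supervisors. In \cite{CY06}, $n=2$ and $f_a(x,y)$ is $x\wedge y$, $x$, or $y$, according to which supervisors control $a$.

For a fixed rule $f$ and a fixed grade set $V$, the decentralized control problem is the following.

$\DCP(f,V)$: Given $E$, $E_c$, the sets $E_{io}$, and finite automata for $V$-regular languages $\K\subseteq\LL$, decide whether $\K$ is achievable when $f_a=f$ for all $a\in E_c$.

Grades are given as symbols, and an algorithm may use a finite table depending on $f$ and $V$. Thus $f$ need not be computable. All our undecidability results are reductions from the halting problem, and owe nothing to the representation of real numbers.

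\section{Co-observability under a Fusion Rule}
For $s\in E^*$ and $a\in E_c$, let $I(s,a)$ be the set of degrees $x$ with $\K(sa)=\K(s)\wedge\LL(sa)\wedge x$. Explicitly,
$$I(s,a)=\begin{cases}\{\K(sa)\},&\text{if }\K(sa)<\K(s)\wedge\LL(sa),\\ [\K(sa),1],&\text{otherwise.}\end{cases}$$
It is convenient to regard these sets as constraints on the local decisions, in the spirit of \cite{RR2}.

\begin{Def}
A \emph{network} consists of \emph{nodes}, each belonging to one supervisor, and \emph{constraints} $(t_1,\ldots,t_n;I)$, where $t_i$ is a node of supervisor $i$ and $I$ has the form $\{v\}$ or $[v,1]$. It is \emph{over $V$} if every such $v$ is in $V$. A \emph{solution} for the rule $f$ assigns a decision $\sigma(t)\in D_i$ to each node $t$ of each supervisor $i$, so that $f(\sigma(t_1),\ldots,\sigma(t_n))\in I$ for every constraint.
\end{Def}

For $a\in E_c$, let $N_a$ be the network in which the nodes of supervisor $i$ are the strings in $E_{io}^*$, and the constraints are $(P_1s,\ldots,P_ns;I(s,a))$ for $s\in E^*$. Nodes of different supervisors are always regarded as distinct.

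\begin{Lem}\label{Lnet}
We have $\LL^S=\K$ if and only if $\K$ is controllable and, for each $a\in E_c$, the maps $S_i(\cdot,a)$ form a solution of $N_a$ for $f_a$.
\end{Lem}
\begin{IEEEproof}
By induction on the length of strings, $\LL^S=\K$ if and only if $\K$ satisfies the recursion (\ref{Eloop}). For $a\in E_{uc}$ this is controllability. For $a\in E_c$ it says that the fused degree lies in $I(s,a)$.
\end{IEEEproof}

We now discard impossible decisions round by round. This is the arc consistency procedure of constraint satisfaction \cite{M77}.

\begin{Def}
For a node $t$ of supervisor $i$, put $C^0(t)=D_i$. Let $C^{k+1}(t)$ be the set of $d\in C^k(t)$ such that every constraint $(t_1,\ldots,t_n;I)$ with $t_i=t$ admits $d_j\in C^k(t_j)$, $1\leq j\leq n$, with $d_i=d$ and $f(d_1,\ldots,d_n)\in I$. The network is \emph{$k$-consistent} if no $C^k(t)$ is empty. The language $\K$ is \emph{$k$-co-observable} if each $N_a$ is $k$-consistent for $f_a$.
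\end{Def}

\begin{Rem}
Let $n=2$, $f_a=\min$, and $m_i(t)=\vee\{\K(sa):P_is=t\}$. Then $C^1(t)=[m_i(t),1]$. The second round leaves every set nonempty exactly when $m_1(P_1s)\wedge m_2(P_2s)\in I(s,a)$ for all $s$, that is,
$$\K(sa)=\K(s)\wedge\LL(sa)\wedge m_1(P_1s)\wedge m_2(P_2s).$$
If $f_a$ is a projection, the same holds with only the corresponding $m_i$. Hence the co-observability of \cite{CY06} is $2$-co-observability.
\end{Rem}

Every level is necessary and can be tested.

\begin{Prop}\label{Plevel}
1) An achievable language is controllable and $k$-co-observable for every $k$.

2) Fix $f$, $V$, and $k$. For an instance of $\DCP(f,V)$, the map $t\mapsto C^k(t)$ on $N_a$ takes finitely many values, each on an effectively regular set, and $k$-co-observability is decidable.
\end{Prop}
\begin{IEEEproof}See Appendix II.\end{IEEEproof}

For two supervisors we obtain an existence theorem with no assumption on the languages. Its proof adapts the argument of Jeavons and Cooper for max-closed constraints \cite{JC95}.

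\begin{Thm}\label{Texist}
Let $n=2$, let every $f_a$ be an aggregation rule, and let $\K\subseteq\LL$. Then $\K$ is achievable if and only if it is controllable and $k$-co-observable for every $k$. In that case it is achieved by
$$S_1(t,a)=\max\bigcap_kC^k(t),\qquad S_2(t,a)=\min\bigcap_kC^k(t),$$
where the sets are computed in $N_a$.
\end{Thm}
\begin{IEEEproof}See Appendix II.\end{IEEEproof}

\section{Classification of Fusion Rules}
Theorem \ref{Texist} involves infinitely many conditions, whereas the minimum needs only one level. We now determine when a single level is enough.

\begin{Def}
A rule $f$ has \emph{finite order} on $V$ if there is $k$ such that, in every instance of $\DCP(f,V)$, a controllable and $k$-co-observable specification is achievable.
\end{Def}

\subsection{Two Fuzzy Supervisors}
\begin{Def}
An aggregation rule $f$ of two arguments is a \emph{clipping rule} if, possibly after exchanging its arguments,
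\begin{equation}\label{Eclip}
f(x,y')\wedge f(1,y)\leq f(0,y')\vee f(x,y)
\end{equation}
for all $x,y,y'\in[0,1]$.
\end{Def}

Call a subset of $[0,1]$ \emph{proper} if it is neither $\emptyset$ nor $[0,1]$. Inequality (\ref{Eclip}) fails exactly when some threshold $v$ separates the two values on its left from the two smaller values on its right. Since $f$ is nondecreasing, (\ref{Eclip}) is therefore equivalent to each of the following.

C1) For each $v$, the family of sets $\{x:f(x,y)\geq v\}$, $y\in[0,1]$, has at most one proper member.

C2) For each $v$, the family of sets $\{x:f(x,y)\leq v\}$, $y\in[0,1]$, has at most one proper member.

Intuitively, supervisor 2 may overrule supervisor 1, but cannot shift its thresholds. By C1), every rule
\begin{equation}\label{Eform}
f(x,y)=h_0(y)\vee\big(g(x)\wedge h_1(y)\big),
\end{equation}
with continuous nondecreasing $g,h_0,h_1:[0,1]\to[0,1]$ and $h_0\leq h_1$, is a clipping rule. Here one supervisor proposes a degree and the other clips it to an interval.

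\begin{Thm}\label{Ttwo}
Let $f$ be an aggregation rule for two supervisors.

1) Suppose that $f$ is a clipping rule, and that $\K\subseteq\LL$ take values in a grade set $V$. Then $\K$ is achievable if and only if it is controllable and $2|V|$-co-observable. With the supervisors numbered as in (\ref{Eclip}), it is then achieved by $S_1=\max C^{2|V|}$ and $S_2=\min C^{2|V|}$. In particular, $\DCP(f,V)$ is decidable for every $V$.

2) Suppose that $f$ is not a clipping rule. Then there are $0<u<v<1$ such that $\DCP(f,\{0,u,v,1\})$ is undecidable, even for crisp plants with one controllable event. If no set $f^{-1}(w)$ with $0<w<1$ has an interior point, then $u$ and $v$ can be taken rational.
\end{Thm}
\begin{IEEEproof}See Appendix II.\end{IEEEproof}

\begin{Coro}
For two supervisors, the minimum is the only continuous t-norm, and the maximum the only continuous t-conorm, for which $\DCP(f,V)$ is decidable for all $V$. No aggregation rule that is strictly increasing in each argument on $(0,1)^2$ has this property.
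\end{Coro}
\begin{IEEEproof}
The minimum and the maximum have the form (\ref{Eform}). A t-norm is symmetric, has neutral element $1$, and is at most the minimum. With $y'=1$, (\ref{Eclip}) reads $x\wedge y\leq f(x,y)$, so $f=\min$. For a t-conorm take $y=0$ instead. For a strictly increasing rule, (\ref{Eclip}) fails in both orders of the arguments when $x,y\in(0,1)$ and $y'$ is slightly larger than $y$.
\end{IEEEproof}

For the product, the {\L}ukasiewicz t-norm, and the arithmetic mean, the four grades can be taken rational.

\subsection{Any Number of Supervisors}
A \emph{slice} of an aggregation rule is a function of two of its arguments obtained by fixing the others.

\begin{Thm}\label{Tdich}
Let $n\geq2$. Suppose that either

a) $f$ takes finitely many values, the sets $D_i$ being arbitrary; or

b) $f$ is an aggregation rule, and is H\"older continuous if $n\geq4$.

\noindent Then the following are equivalent:

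1) $f$ has finite order on every grade set.

2) $\DCP(f,V)$ is decidable for every grade set $V$.

3) For every grade set $V$, every achievable specification in $\DCP(f,V)$ is achieved by finite-state supervisors.

\noindent In case b), all three fail if some slice of $f$ is not a clipping rule.
\end{Thm}
\begin{IEEEproof}See Appendix II.\end{IEEEproof}

\begin{Rem}
When all $D_i$ are finite, the equivalence is essentially the theorem of Cuvelier and Morvan \cite{CM26} in the language of control. What is new is the treatment of infinite decision sets. We show that a rule as in a) or b) is undecidable unless, relative to each grade set, it has only finitely many essentially different decisions. The finite test of Lemma \ref{Lfin} then settles each grade set.
\end{Rem}

For rules that simply enable or disable, the classification is again explicit. The following is a form of Rivest's decision lists \cite{R87}.

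\begin{Def}
A $\{0,1\}$-valued rule $f$ is a \emph{priority rule} if there is a finite list of tests $(i_j,A_j,b_j)$, $1\leq j\leq r$, with $A_j\subseteq D_{i_j}$ and $b_j\in\{0,1\}$, such that every tuple $d$ satisfies $d_{i_j}\in A_j$ for some $j$, and $f(d)=b_j$ for the least such $j$.
\end{Def}

\begin{Thm}\label{Tcrisp}
Let $n\geq2$ and let $f$ be $\{0,1\}$-valued, with arbitrary decision sets. If $f$ is a priority rule, then $\DCP(f,V)$ is decidable for every $V$. Otherwise $\DCP(f,\{0,1\})$ is undecidable.
\end{Thm}
\begin{IEEEproof}See Appendix II.\end{IEEEproof}

\begin{Coro}
Let $1<m<n$. For crisp regular languages, the existence of supervisors is undecidable under the rule that enables an event when at least $m$ of the $n$ supervisors vote for it.
\end{Coro}
\begin{IEEEproof}
The first nonempty test of a priority rule provides a single decision that fixes the outcome. Here no single vote does.
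\end{IEEEproof}

The same argument applies to the exclusive or, which gives the control result of \cite{Y26}.

\section{An Illustrative Example}
Two physicians decide on the degree to which a drug $a$ is administered. The first sees a test result $b_1$ or $b_2$, and the second sees a result $c_1$ or $c_2$. Only $a$ is controllable. The plant is crisp and consists of the prefixes of the four strings $b_ic_ja$. The specification agrees with the plant except that
\begin{gather*}
\K(b_1c_1a)=0.3,\qquad\K(b_2c_2a)=0.8,\\
\K(b_1c_2a)=\K(b_2c_1a)=0.5.
\end{gather*}
Clearly $\K$ is controllable.

Under the minimum, the decisions after $b_1$ and after $c_1$ must both be at least $0.5$, which excludes the grade $0.3$. Under the maximum, the decisions after $b_2$ and after $c_2$ must both be at most $0.5$, which excludes $0.8$. The arithmetic mean fails because $0.3+0.8\neq0.5+0.5$.

Suppose instead that the first physician proposes a degree $x$, which is then moved to within $0.2$ of the recommendation $y$ of the second:
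$$f(x,y)=(y-0.2)\vee\big(x\wedge(y+0.2)\big).$$
This is a clipping rule. The sets $C^k$ are as follows, and do not change after the fourth round.
$$\begin{array}{c|cccc}
k&b_1&b_2&c_1&c_2\\\hline
1&[0,1]&[0,1]&[0.3,0.5]&[0.6,0.7]\\
2&[0,0.3]&[0.8,1]&[0.3,0.5]&[0.6,0.7]\\
3&[0,0.3]&[0.8,1]&\{0.3\}&\{0.7\}\\
4&\{0.3\}&\{0.8\}&\{0.3\}&\{0.7\}
\end{array}$$
By Theorem \ref{Ttwo}, the decisions in the last row achieve $\K$.

\section{Conclusion}
We have extended the decentralized existence theorem for fuzzy DES to all aggregation rules for two supervisors, and shown that the decidable ones are the clipping rules. For any number of supervisors, the decidable $\{0,1\}$-valued rules are the priority rules. For all rules covered by Theorem \ref{Tdich}, whenever existence can be decided for every grade set, it can be decided by controllability and one level of co-observability.

Several questions remain. We do not know whether H\"older continuity can be dropped for $n\geq4$; it is used only in Step 1 of the proof of Lemma \ref{Lzig}. We have no closed formula for the decidable aggregation rules when $n\geq3$. Finally, we have not treated infinite-valued rules that are discontinuous or non-monotone, nor the complexity of the decidable cases.

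\appendices
\section{Criteria for Undecidability}
Say that $f$ is \emph{hard} on $V$ if $\DCP(f,V)$ is undecidable and has an achievable instance that no finite-state supervisors achieve. This appendix gives three criteria for hardness.

A network over $V$ is \emph{rational} if the nodes of supervisor $i$ are the strings over a finite alphabet $\Sigma_i$ and, for each $I$, the tuples constrained by $I$ form a rational relation. This means that they are the tuples $(P_1w,\ldots,P_nw)$, $w\in W_I$, where $W_I$ is a regular language over the disjoint union $\Sigma$ of the $\Sigma_i$ and $P_i$ projects onto $\Sigma_i$. A finite network becomes rational when its nodes are taken as letters. Isolated nodes, and constraints with $I=[0,1]$, affect neither solvability nor $k$-consistency.

\begin{Lem}\label{Lreal}
From a rational network over $V$ one can compute an instance of $\DCP(f,V)$ with $E_c=\{a\}$ and $\K$ controllable, such that $N_a$ is the given network up to constraints with $I=[0,1]$. The plant is crisp if all the given $I$ are singletons.
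\end{Lem}
\begin{IEEEproof}
Let $E$ consist of $\Sigma$, a new event $e_I$ for each $I$, and $a$. Put $E_{io}=\Sigma_i$. Let $\K=\LL=1$ on $\epsilon$ and on all prefixes of the strings $e_Iw$, $w\in W_I$. For these strings put $\K(e_Iwa)=\min I$. Put $\LL(e_Iwa)=1$ if $I$ is a singleton, and $\LL(e_Iwa)=\min I$ otherwise. Let both languages vanish elsewhere. Then $\K$ is controllable, $I(e_Iw,a)=I$ for $w\in W_I$, and $I(s,a)=[0,1]$ for all other $s$.
\end{IEEEproof}

Below, $M$ is a deterministic one-tape Turing machine started on the blank tape. Its configurations form a regular set of strings, and the initial one, $\gamma_0$, is not halting. Each non-halting configuration $\gamma$ has a successor $\gamma^+$, which a finite transducer can write while reading $\gamma$. Recall that the set of machines that do not halt is not recursively enumerable.

\begin{Lem}\label{Lladder}
Let $u\neq v$ be in $V$. Suppose that there are $d_k\in D_1$ and $c_k\in D_2\times\cdots\times D_n$ with $f(d_k,c_k)=v$ and $f(d_{k+1},c_k)=u$ for all $k\geq0$. Then $f$ is hard on $V$.
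\end{Lem}
\begin{IEEEproof}
Define a partial map on strings by
$$\Phi(\gamma_1\#\cdots\#\gamma_p)=\gamma_0\#\gamma_1^+\#\cdots\#\gamma_{p-1}^+,$$
where $\gamma_1,\ldots,\gamma_{p-1}$ are arbitrary non-halting configurations and $\gamma_p$ is halting. Consider the rational network with constraints $(t,t,\ldots,t;\{v\})$ for all strings $t$, and $(t,\Phi t,\ldots,\Phi t;\{u\})$ for $t$ in the domain of $\Phi$.

If $M$ halts, its run is a fixed point of $\Phi$. The two constraints for that string contradict each other.

Suppose that $M$ does not halt. The map $\Phi$ preserves the number $p$ of blocks. By induction, for $j\leq p$ the string $\Phi^jt$, if defined, begins with the first $j$ configurations of the run. So $\Phi^pt$, if defined, is outside the domain. Hence the number $\rho(t)$ of times that $\Phi$ can be applied to $t$ is finite, and $\rho(t)=\rho(\Phi t)+1$ on the domain. Let supervisor 1 choose $d_{\rho(t)}$ at $t$, and let the others choose the components of $c_{\rho(t)}$. This is a solution. Undecidability follows from Lemmas \ref{Lnet} and \ref{Lreal}.

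A finite-state solution partitions the strings into finitely many regular classes, according to the $n$ decisions taken. Since $u\neq v$, the strings $t$ and $\Phi t$ never share a class. For a given regular partition this property is decidable, and it implies that $M$ does not halt. The machines admitting such a partition are thus recursively enumerable, so some non-halting machine admits none.
\end{IEEEproof}

For the second criterion, fix disjoint finite sets $Y$ and $Z$ of nodes. An assignment of decisions to $Y$ is a \emph{state}, and an assignment $z$ to $Z$ is a \emph{parameter}. A \emph{gadget} $T$ is a finite network over $V$ whose nodes are $Z$, two copies of $Y$, and possibly auxiliary nodes. We write $T_z(\sigma,\sigma')$ if $T$ has a solution equal to $z$ on $Z$, to $\sigma$ on the first copy, and to $\sigma'$ on the second. The idea of placing gadgets along a computation graph is taken from \cite{LT09,CM26}.

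\begin{Lem}\label{Lloop}
Suppose that gadgets $T$ and $W$ satisfy the following.

G1) For some $z,\sigma,\tau$ we have $T_z(\sigma,\sigma)$, $T_z(\tau,\tau)$, and $W_z(\tau,\sigma)$.

G2) There are no $z$, $r\geq0$, and $\sigma_0,\ldots,\sigma_r$ with $T_z(\sigma_{j-1},\sigma_j)$ for $1\leq j\leq r$ and $W_z(\sigma_r,\sigma_0)$.

\noindent Then $f$ is hard on $V$. If the gadgets use only singletons $I$, crisp plants with one controllable event suffice.
\end{Lem}
\begin{IEEEproof}
Take one copy of $Z$, and a copy $Y_\gamma$ of $Y$ for each configuration $\gamma$. For non-halting $\gamma$, attach a copy of $T$ to $(Y_\gamma,Y_{\gamma^+})$. For halting $\gamma$, attach a copy of $W$ to $(Y_\gamma,Y_{\gamma_0})$. Name the nodes of $Z$ by letters. Name the nodes of $Y_\gamma$, and the auxiliary nodes of the gadget attached for $\gamma$, by a letter followed by $\gamma$. Each constraint of a gadget gives a family of tuples whose entries are fixed letters followed by $\epsilon$, $\gamma_0$, $\gamma$, or $\gamma^+$, with $\gamma$ in a regular set. So the network is rational.

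If $M$ halts, a solution would contradict G2) along the run. If $M$ does not halt, take $z,\sigma,\tau$ from G1). Assign $\tau$ to the configurations from which $M$ eventually halts, and $\sigma$ to the others, including $\gamma_0$. This extends to a solution. Undecidability follows from Lemmas \ref{Lnet} and \ref{Lreal}.

Given a finite-state solution with parameter $z$, consider the configurations whose state is reachable from that of $\gamma_0$ by zero or more $T_z$-steps. They form a regular set that contains $\gamma_0$, is closed under successors, and by G2) contains no halting configuration. The existence of such a set is semi-decidable and implies that $M$ does not halt. So some non-halting machine has no finite-state solution.
\end{IEEEproof}

Two decisions in $D_i$ are \emph{$V$-twins} if replacing one by the other in a tuple never changes whether the value of $f$ lies in $\{v\}$, or in $[v,1]$, for $v\in V$. Keeping one decision from each twin class changes neither solvability nor $k$-consistency of networks over $V$. Suppose that there are finitely many classes and that this has been done.

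The \emph{pair network} has the elements of $D_i\times D_i$ as nodes of supervisor $i$. It has the constraint $((d_1,d_1'),\ldots,(d_n,d_n');I)$ over $V$ whenever $f(d),f(d')\in I$. The two coordinate projections are solutions. Call the pair network \emph{joinable} if it has solutions $\sigma_0,\ldots,\sigma_m$, $m\geq1$, such that consecutive ones differ in at most one node, $\sigma_0$ depends only on the first coordinate, and $\sigma_m$ only on the second.

The next lemma adapts \cite{LLT07} and \cite{CM26}, and is included for completeness. We use the sparse incomparability lemma \cite{FV98}: \emph{for finite relational structures $A,B$ with no homomorphism from $A$ to $B$, and for any $l$, there is a finite structure that has a homomorphism to $A$, has none to $B$, and whose incidence graph has no cycle of length at most $l$.} A network is a structure with one relation for each $I$, and its solutions are its homomorphisms to the structure with relations $f^{-1}(I)$.

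\begin{Lem}\label{Lfin}
Suppose that there are finitely many $V$-twin classes. If the pair network is joinable, then $f$ has finite order on $V$. Otherwise $f$ is hard on $V$.
\end{Lem}
\begin{IEEEproof}
Suppose that it is not joinable. Let $Y$ be its set of nodes and $Z=\emptyset$. Let $T$ contain every constraint of the pair network, with each node taken from either copy of $Y$ in all possible ways. If $T(\sigma,\sigma')$, then $\sigma$ can be changed into $\sigma'$ one node at a time through solutions. Let $W(\tau,\sigma)$ say that $T(\tau,\tau')$ for some $\tau'$ depending only on the second coordinate, and $T(\sigma',\sigma)$ for some $\sigma'$ depending only on the first. This is a gadget with two auxiliary nodes for each decision. The first and second projections, as $\sigma$ and $\tau$, give G1). A violation of G2) would make the pair network joinable. So Lemma \ref{Lloop} applies.

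Now suppose that it is joinable by $\sigma_0,\ldots,\sigma_m$. Let $A$ be a finite unsolvable network over $V$, without isolated nodes, that becomes solvable when any constraint is removed. Call two nodes adjacent if they share a constraint. Fix a constraint $e$, and let $\delta(t)$ be the distance from $t$ to the nodes of $e$. We claim that every constraint has a node with $\delta<m$.

If $e'$ has none, take solutions $\varphi$ of $A-e'$ and $\psi$ of $A-e$, and put
$$\chi(t)=\sigma_{\min\{\delta(t),m\}}(\varphi(t),\psi(t)).$$
On a constraint other than $e$ and $e'$, the pairs $(\varphi(t),\psi(t))$ form a constraint of the pair network, with $n$ distinct nodes. At most two consecutive $\sigma_j$ are used on it, and they differ in at most one node. So $\chi$ agrees there with one of them, and satisfies the constraint. On $e$ we have $\chi(t)=\sigma_0(\varphi(t),\varphi(t))$, and on $e'$ we have $\chi(t)=\sigma_m(\psi(t),\psi(t))$, so these are satisfied too. This contradiction proves the claim. Hence all nodes of $A$ lie within distance $k=m+1$ of a node $t_0$ of $e$.

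Suppose that some $k$-consistent network $N$ over $V$ is unsolvable. By compactness it has a finite unsolvable subnetwork. By sparse incomparability, some finite unsolvable network maps to $N$ and has no incidence cycle of length at most $4k+1$. Take a minimal unsolvable subnetwork $A$ of it. By the claim, the incidence graph of $A$ has radius at most $2k$, so it is a tree. Also $A$ is $k$-consistent, because each $C^j(t)$ contains the corresponding set at the image of $t$ in $N$. Choose a decision in $C^k(t_0)$ and extend it outwards, constraint by constraint, using decisions from $C^{k-j}$ at distance $j$. This solves $A$, a contradiction. By Lemma \ref{Lnet}, $f$ has finite order on $V$.
\end{IEEEproof}

\section{Proofs}
{\it Proof of Proposition \ref{Plevel}:} By induction on $k$, every solution $\sigma$ satisfies $\sigma(t)\in C^k(t)$. With Lemma \ref{Lnet}, this gives 1).

For 2), we show by induction that, in addition, the sets $C^k(t)$ come from a finite family depending only on $f$, $V$, and $k$. For a node $t$ of supervisor $i$, the set $C^{k+1}(t)$ is determined through a finite table by $C^k(t)$ and by the set of tuples
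$$\big(I(s,a),C^k(P_1s),\ldots,C^k(P_ns)\big),\qquad P_is=t.$$
There are finitely many possible tuples. The strings $s$ that produce a given one form an effectively regular set, and so do their projections. This completes the induction. Finally, $k$-co-observability says that the regular sets on which $C^k=\emptyset$ are empty. \hfill$\blacksquare$

\vspace{0.2cm}
{\it Proof of Theorem \ref{Texist}:} Necessity is Proposition \ref{Plevel}. For sufficiency, fix $a\in E_c$ and write $f=f_a$. By continuity and induction the sets $C^k(t)$ are compact, so $C(t)=\bigcap_kC^k(t)$ is nonempty and compact. Let $(t_1,t_2;I)$ be a constraint, $x=\max C(t_1)$, and $y=\min C(t_2)$. The sets $\{y'\in C^k(t_2):f(x,y')\in I\}$ are nonempty, compact, and decreasing. So $f(x,y')\in I$ for some $y'\in C(t_2)$. Likewise $f(x',y)\in I$ for some $x'\in C(t_1)$. Then $f(x',y)\leq f(x,y)\leq f(x,y')$, whence $f(x,y)\in I$. Lemma \ref{Lnet} finishes the proof. \hfill$\blacksquare$

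\vspace{0.2cm}
The classification of aggregation rules rests on the following pattern. A \emph{zigzag} of a function $g$ on $[0,1]^2$ consists of $a_0,a_1,a_2,b_0,b_1,b_2$ such that the three values $g(a_r,b_r)$ are all strictly greater, or all strictly smaller, than both $g(a_0,b_1)$ and $g(a_1,b_2)$.

\begin{Lem}\label{Lclip}
An aggregation rule $g$ of two arguments that is not a clipping rule has a zigzag.
\end{Lem}
\begin{IEEEproof}
Having a zigzag is invariant under exchanging the arguments, as one sees by reversing the indices. So assume $g(1,0)\leq g(0,1)$. Take $x,y,y'$ violating (\ref{Eclip}), and $w\neq g(1,0)$ strictly between its two sides. If $w<g(0,1)$, take $(a_r)=(0,x,1)$ and $(b_r)=(1,y',y)$. Otherwise $w>g(1,0)$, and we take $(a_r)=(1,x,0)$ and $(b_r)=(0,y,y')$.
\end{IEEEproof}

\begin{Lem}\label{Lzig}
Let $f$ be as in Theorem \ref{Tdich} b), and suppose that some slice has a zigzag. Then $f$ is hard on some grade set, even for crisp plants with one controllable event. For $n=2$, the grade set can be chosen as in Theorem \ref{Ttwo} 2).
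\end{Lem}
\begin{IEEEproof}
Renumber the supervisors so that, with $g_z(x,y)=f(x,y,z)$ for $z\in[0,1]^{n-2}$, the slice $g_{z_0}$ has a zigzag. We shall use only singleton constraints. So we may replace $f$ by $1-f(1-x_1,\ldots,1-x_n)$, and every grade $v$ by $1-v$, if necessary. We may thus assume that there is a nonempty open interval $J$ lying below the three values $g_{z_0}(a_r,b_r)$ and above the other two. By monotonicity, $a_0<a_1<a_2$ and $b_0>b_1>b_2$.

\emph{Step 1: choice of grades.} Call $v$ \emph{thin at $z$} if $g_z$ is not identically $v$ on any rectangle with nonempty interior. By monotonicity, if $v$ is thin at $z$, then
\begin{equation}\label{Ethin}
g_z(x,y)=g_z(x',y')=v,\quad y'<y\quad\Longrightarrow\quad x'\geq x.
\end{equation}
We claim that there are $m\geq1$ and distinct $v_1,\ldots,v_{2m-1}\in J$ such that, at every $z$, at most $m-1$ of them fail to be thin.

A value that is not thin at $z$ equals $g_z(\xi)$ for a rational point $\xi\in[0,1]^2$. It therefore suffices to find $m$ such that, for all $\xi_1,\ldots,\xi_m$, the image of
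$$z\mapsto(g_z(\xi_1),\ldots,g_z(\xi_m))$$
is Lebesgue null in $\mathbb{R}^m$. Indeed, only countably many null sets must then be avoided in $J^{2m-1}$. For $n=2$ take $m=1$; here any thin $v_1\in J$ will do. For $n=3$ take $m=2$. Both coordinates are nondecreasing in $z$, so the compact image meets each line of slope $-1$ at most once. For $n\geq4$, let $\alpha$ be a H\"older exponent of $f$ and take $m>(n-2)/\alpha$. For every $N$ the image is covered by $N^{n-2}$ balls of radius $O(N^{-\alpha})$, so it is null.

\emph{Step 2: two relations.} For a parameter $z$ and a grade $u<v_j$, write
\begin{align*}
x\sim_jx'&\iff\exists y:\ g_z(x,y)=g_z(x',y)=v_j,\\
x\to_{j,u}x'&\iff\exists y:\ g_z(x,y)=u,\ g_z(x',y)=v_j.
\end{align*}
Each relation is expressed by two constraints and an auxiliary node of supervisor 2. The second implies $x<x'$. In the gadgets below, $Z$ has one node for each of the supervisors $3,\ldots,n$, and $Y$ has one node of supervisor 1 for each index $j$ in use.

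Fix $u\in J$ below all $v_j$. At $z_0$, for each $j$, the intermediate value theorem gives successively $y_1\in(b_1,b_0)$, $x_1\in(a_0,a_1)$, $y_2\in(b_2,y_1)$, and $x_2\in(x_1,a_2)$ with
\begin{gather*}
g_{z_0}(a_0,y_1)=u,\qquad g_{z_0}(x_1,y_1)=v_j,\\
g_{z_0}(x_1,y_2)=u,\qquad g_{z_0}(x_2,y_2)=v_j.
\end{gather*}
Also $g_{z_0}(a_0,\cdot)$ takes the value $v_j$. Hence, at $z_0$,
\begin{equation}\label{Echain}
a_0\to_{j,u}x_1\to_{j,u}x_2,\quad a_0\sim_ja_0,\quad x_2\sim_jx_2.
\end{equation}
Say that $j$ is \emph{linked at $z$} if, at $z$, there are $x\to_{j,u}x_1\to_{j,u}x_2$ such that $x$ and $x_2$ are joined by a finite $\sim_j$-path. Two cases arise.

\emph{Step 3: at every $z$, some index is not linked.} Let $T$ impose $\sim_j$ on coordinate $j$, and let $W$ impose two steps of $\to_{j,u}$, for all $j$. Then (\ref{Echain}) gives G1). A violation of G2) at $z$ would link every index at $z$. So Lemma \ref{Lloop} applies.

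\emph{Step 4: at some $z_1$, every index is linked.} By Step 1 we can keep $m$ indices whose grades are thin at $z_1$. Fix one of them, and write $v=v_j$, $g=g_{z_1}$, and $H(y)=\{x:g(x,y)=v\}$. Each nonempty $H(y)$ is a closed interval. We first find a staircase in the level set: there are $p_0<p_1<p_2$ and $q_1>q_2>q_3$ with
\begin{equation}\label{Estair}
H(q_1)=[p_0,p_1],\quad H(q_2)=[p_1,p_2],\quad p_2\in H(q_3).
\end{equation}

Take $x\to_{j,u}x_1\to_{j,u}x_2$ as in the definition of linked, with witnesses $y_1$ and $y_2$. The path from $x$ to $x_2$ shows that finitely many intervals $H(y)$ cover $[x,x_2]$. In a minimal such cover no interval is a single point. By (\ref{Ethin}), the cover consists of consecutive intervals $H(q_r)=[p_{r-1},p_r]$, $1\leq r\leq l$, with $q_1>\cdots>q_l$, $x\in H(q_1)$, and $x_2\in H(q_l)$. Since $g(x,y_1)=u<v$, we have $y_1<q_1$, and so $x_1\geq p_1$ by (\ref{Ethin}). Hence $x_2>p_1$ and $l\geq2$. If $l\geq3$, then (\ref{Estair}) holds. If $l=2$, then $x_1\in H(q_2)$, so $y_2<q_2$, and $x_2\geq p_2$ by (\ref{Ethin}). Thus $x_2=p_2$, and we take $q_3=y_2$.

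By (\ref{Ethin}), (\ref{Estair}), and monotonicity, both $g(p_0,q_2)$ and $g(p_1,q_3)$ are less than $v$. Choose $u_j<v$ greater than both. For $r=1,2$, there is $y\in(q_{r+1},q_r)$ with $g(p_{r-1},y)=u_j$. Moreover $g(p_r,y)=v$, since $g(p_r,q_r)=g(p_r,q_{r+1})=v$. Therefore, at $z_1$,
\begin{equation}\label{Efix}
p_r\sim_jp_{r-1}\to_{j,u_j}p_r\qquad(r=1,2).
\end{equation}

On each kept coordinate $j$, let $T$ impose a step of $\sim_j$ followed by a step of $\to_{j,u_j}$, and let $W$ impose one step of $\to_{j,u_j}$. By (\ref{Efix}), G1) holds at $z_1$, with $\tau$ made of the points $p_1$ and $\sigma$ of the points $p_2$.

To check G2), let $z$ be arbitrary. Among the $m$ kept grades, some $v_j$ is thin at $z$. Suppose that $x\sim_jx'$ with witness $y$, and $x'\to_{j,u_j}x''$ with witness $y'$. Then $g_z(x',y')<g_z(x',y)$, so $y'<y$, and (\ref{Ethin}) gives $x''\geq x$. Thus $T_z$ never decreases coordinate $j$, while $W_z$ strictly increases it. This proves G2), and Lemma \ref{Lloop} applies.

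For $n=2$ we have $m=1$, so the gadgets use only $v_1$ and one of $u$ and $u_1$. The grade $v_1$ is any thin element of $J$, and the other grade is chosen freely from an open interval. This gives the last assertion.
\end{IEEEproof}

\vspace{0.2cm}
{\it Proof of Theorem \ref{Ttwo}:} Part 2) follows from Lemmas \ref{Lclip} and \ref{Lzig}. For 1), put $\kappa=2|V|$. By Lemma \ref{Lnet} and Proposition \ref{Plevel}, it suffices to show that the stated assignment solves every $\kappa$-consistent network over $V$. We write $t,t'$ for nodes of supervisor 1 and $o$ for nodes of supervisor 2.

If $C^k(o)=[y,y']$, then $f(x,\cdot)$ takes a value in $I$ on this interval if and only if $f(x,y)\leq\max I$ and $f(x,y')\geq\min I$. The symmetric statement holds as well. By induction, all $C^k$ with $k\leq\kappa$ are nonempty closed intervals. Moreover, $r_k(t)=\max C^k(t)$ and $l_k(o)=\min C^k(o)$ satisfy, for $k<\kappa$,
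\begin{equation}\label{Erec}
\begin{split}
r_{k+1}(t)&=\max\{x:f(x,l_k(o))\leq\max I\},\\
l_{k+1}(o)&=\min\{y:f(r_k(t),y)\geq\min I\},
\end{split}
\end{equation}
where the inequality is required for every constraint $(t,o;I)$ at the node in question. By C2), the values $r_k(t)<1$ lie in a fixed set of at most $|V|-1$ numbers, one for each $w\in V\setminus\{1\}$. Hence only finitely many bounds occur in (\ref{Erec}), and each nontrivial extremum is determined by a single constraint.

Say that $t$ \emph{drops} at round $k$ if $r_k(t)<r_{k-1}(t)$. We claim that if $t$ drops at round $k+2$, where $3\leq k+2\leq\kappa$, then some $t'$ drops at round $k$ and satisfies $r_k(t')<r_{k+2}(t)$.

Put $r=r_{k+2}(t)<1$. There is a constraint $(t,o;\{w\})$ such that, with $l=l_{k+1}(o)$,
$$\{x:f(x,l)\leq w\}=[0,r].$$
By continuity, $f(r,l)=w$. Put $l^-=l_k(o)$. Since $f(r_{k+1}(t),l^-)\leq w$ and $r_{k+1}(t)>r$, we have $l^-<l$. There is a constraint $(t',o;I)$ such that, with $v=\min I$ and $r'=r_k(t')$,
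$$l=\min\{y:f(r',y)\geq v\}.$$
As $l>0$, continuity gives $f(r',l)=v$. Also
$$f(r',l^-)<v\leq f(r_{k-1}(t'),l^-).$$
So $t'$ drops at round $k$, and $\{x:f(x,l^-)\geq v\}$ is proper and omits $r'$. The set $\{x:f(x,l)\geq v\}$ contains $r'$, so by C1) it is $[0,1]$. Hence $f(r',l)=v\leq f(r,l)=w$, which gives $r'\leq r$.

Suppose that $r'=r$. Then $v=w$. For every $y<l$ we have $f(r,y)<w$, so $\{x:f(x,y)\leq w\}$ strictly contains the proper set $[0,r]$. By C2) it is $[0,1]$. Letting $y$ increase to $l$ gives $f(1,l)\leq w$, contrary to $r<1$. This proves the claim.

By the claim, a drop at round $k$ yields $\lceil k/2\rceil$ distinct values below $1$, so $k\leq2(|V|-1)=\kappa-2$. Therefore $r_\kappa=r_{\kappa-1}=r_{\kappa-2}$, and then $l_\kappa=l_{\kappa-1}$. Now (\ref{Erec}) gives $\min I\leq f(r_\kappa(t),l_\kappa(o))\leq\max I$ for every constraint $(t,o;I)$. \hfill$\blacksquare$

\vspace{0.2cm}
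Two more lemmas reduce Theorem \ref{Tdich} to the case of finitely many twin classes.

\begin{Lem}\label{Lseq}
Let $F$ be a finite-valued function on $A\times B$ such that there are infinitely many different functions $F(d,\cdot)$. Then there are $u\neq v$ and $(d_k,c_k)\in A\times B$, $k\geq0$, with $F(d_k,c_k)=v$ and $F(d_l,c_k)=u$ whenever $l>k$.
\end{Lem}
\begin{IEEEproof}
Let $A_0$ be an infinite set on which the functions $F(d,\cdot)$ are pairwise different. Given an infinite $A_k\subseteq A_0$, choose $c_k$ so that $F(\cdot,c_k)$ is not constant on $A_k$. Let $A_{k+1}\subseteq A_k$ be an infinite set on which it has a constant value $u_k$, and choose $d_k\in A_k$ with a value $v_k\neq u_k$. Pass to a subsequence on which $(u_k,v_k)$ is constant.
\end{IEEEproof}

\begin{Lem}\label{Ltwin}
If no slice of an aggregation rule $f$ has a zigzag, then there are finitely many $V$-twin classes for every grade set $V$.
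\end{Lem}
\begin{IEEEproof}
Suppose that supervisor 1, say, has infinitely many classes. Then, for some $v\in V$, the indicator $F$ of $f\geq v$ or of $f>v$ gives infinitely many functions $F(d,\cdot)$. Let $\xi^k=(d_k,c_k)\in[0,1]^n$ be given by Lemma \ref{Lseq}, and for positive indices put
$$\Psi(k_1,\ldots,k_n)=F(\xi_1^{k_1},\ldots,\xi_n^{k_n}).$$
By Ramsey's theorem we may pass to a subsequence such that each coordinate of $\xi^k$ is monotone in $k$, and $\Psi$ depends only on the order relations and equalities among its arguments. Then $\Psi$ is nonincreasing or nondecreasing in each argument. It takes both values $0$ and $1$, since $\Psi(2,1,\ldots,1)\neq\Psi(1,\ldots,1)$.

It also takes both values on tuples with distinct entries. To see this, take a tuple with value $1$ and multiply its entries by $2n+1$, which preserves the value. Then move the $i$th entry by $i$ in a direction in which $\Psi$ does not decrease. The entries become distinct and the value remains $1$. The value $0$ is treated in the opposite way.

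Any two linear orders are connected by transpositions of neighbors. So some such transposition, of arguments $i$ and $j$ say, changes $\Psi$. Fix the other indices in the corresponding order, leaving room at the position of these two for six indices $l_0<k_0<l_1<k_1<l_2<k_2$. Put $a_r=\xi_i^{k_r}$ and $b_r=\xi_j^{l_r}$. In the resulting slice, $F$ has one value at the three points $(a_r,b_r)$ and the other value at $(a_0,b_1)$ and $(a_1,b_2)$. This is a zigzag, a contradiction.
\end{IEEEproof}

\vspace{0.2cm}
{\it Proof of Theorem \ref{Tdich}:} The implication 1)$\Rightarrow$2) follows from Proposition \ref{Plevel}.

For 1)$\Rightarrow$3), let $k$ witness finite order on $V$, and consider an achievable instance. In $N_a$, identify two nodes of the same supervisor when their sequences $C^0,\ldots,C^k$ agree. The images of the constraints form a finite network $N'$. By induction on $j\leq k$, the set $C^j$ of a class in $N'$ contains the common set $C^j$ of its members. Indeed, each constraint at the class is the image of a constraint at one of its members, where the required decisions exist. So $N'$ is $k$-consistent. By Lemma \ref{Lreal} and finite order, it has a solution. Pulling this back solves $N_a$. The classes are regular by Proposition \ref{Plevel}, so the resulting supervisors are finite-state.

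Now suppose that $f$ does not have finite order on some $V$. We show that $f$ is hard on some grade set, so that both 2) and 3) fail. In case a), if some supervisor has infinitely many decisions that induce different functions of the other arguments, then Lemmas \ref{Lseq} and \ref{Lladder} show that $f$ is hard on the grade set formed by $0$, $1$, and the values of $f$. In case b), if some slice has a zigzag, Lemma \ref{Lzig} applies. In all remaining situations there are finitely many $V$-twin classes, by Lemma \ref{Ltwin} in case b). Then $f$ is hard on $V$ by Lemma \ref{Lfin}.

The last assertion follows from Lemmas \ref{Lclip} and \ref{Lzig}. \hfill$\blacksquare$

\vspace{0.2cm}
{\it Proof of Theorem \ref{Tcrisp}:} Consider the unsolvable network with one node $t_i$ for each supervisor and the two constraints $(t_1,\ldots,t_n;\{0\})$ and $(t_1,\ldots,t_n;\{1\})$. Suppose that it is not $k$-consistent for some $k$, and take the least such $k$. For $j<k$, a decision $d\in C^j(t_i)$ is discarded in round $j+1$ exactly when $f$ is constant on the tuples of $\prod_hC^j(t_h)$ with $i$th entry $d$. Let $A_{j,i,b}$ be the set of these $d$ for which the constant is $b$. List the tests $(i,A_{j,i,b},b)$ in order of increasing $j$. Every tuple passes a test, since some $C^k(t_i)$ is empty. If its first test has index $j$, the tuple lies in $\prod_hC^j(t_h)$, so that test gives the value of $f$. Thus $f$ is a priority rule.

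Consequently, if $f$ is not a priority rule, this network is $k$-consistent for all $k$. By Lemma \ref{Lreal}, $f$ does not have finite order on $\{0,1\}$. Both alternatives in case a) of the preceding proof then show that $f$ is hard on $\{0,1\}$.

Conversely, let $f$ be a priority rule. Remove from each $A_j$ the earlier sets of the same supervisor, and delete empty tests. The sets of some supervisor cover all its decisions, since otherwise some tuple would pass no test. End the list at the first index $r$ at which this happens. Then every supervisor has a \emph{default} decision that triggers none of the tests $1,\ldots,r-1$.

Given a network, proceed as follows for $j=1,\ldots,r-1$. Call a constraint \emph{open} if none of its nodes was selected at an earlier step. Select every unselected node of supervisor $i_j$ all of whose open constraints satisfy $b_j\in I$, and give it a fixed decision from $A_j$. At the end, give the unselected nodes their defaults.

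We claim that this assignment is a solution if any solution exists. Suppose that we have a solution in which, for each $h<j$, the nodes that trigger test $h$ are exactly those selected at step $h$. A node that triggers test $j$ gives the value $b_j$ to all its open constraints, so it is selected at step $j$. Now move all nodes selected at step $j$ into $A_j$. The open constraints at these nodes are satisfied, and the values of all other constraints are unchanged. We obtain a solution with the same property for $h\leq j$. After step $r-1$, this solution and our assignment give every constraint the same value, which proves the claim.

For an instance of $\DCP(f,V)$, the selected sets in $N_a$ are obtained from regular sets by projections, inverse projections, and Boolean operations. The assignment is therefore effectively finite-state, and one can decide whether it solves $N_a$. By Lemma \ref{Lnet}, $\DCP(f,V)$ is decidable. \hfill$\blacksquare$

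\end{document}
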